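\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,enumerate,esint,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The critical boundary norm of physics-informed neural networks for the $p$-Laplace equation}
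\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINNs) usually impose Dirichlet data through an $L^2$ penalty. For the Poisson equation, this only weakens the norm in which the method converges. We show that for the $p$-Laplace equation with $p\neq2$ it gives no control at all: the loss can tend to zero along uniformly bounded networks that converge to the solution with any other prescribed boundary data. We then determine how strong the boundary norm has to be. There is an exponent $\kappa$, depending only on $p$ and the dimension $d\ge2$, such that on every $C^2$ domain a $W^{s,q}$ boundary loss fails in this way if $sq<\kappa$, and yields an \textit{a posteriori} error estimate for bounded networks if $sq>\kappa$. The exponent is given by a periodic cell problem. We prove that it is positive exactly when $p\ne2$, that it is comparable to $(p-2)^2$ near $p=2$, and that it is always less than half of the value $sq=p-1$ of the trace space.
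\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} approximate the solution of a boundary value problem by minimizing the sum of an interior residual and a boundary residual. They need no mesh and are easily adapted from one equation to another, and they are now applied to nonlinear problems as readily as to linear ones. In most applications the value of the loss is the only evidence that a trained network is accurate. A basic task of the theory is therefore to decide for which losses this evidence can be trusted.

For linear elliptic equations the answer is known. With the customary $L^2$ boundary penalty, the loss controls the error in $H^{1/2}(\Omega)$, but in no higher Sobolev norm \cite{MZ,SZK,ZMM}. An $H^{1/2}(\pa\Omega)$ penalty restores control of the energy norm \cite{BDPS}. Thus the boundary norm affects the topology of convergence, but not the limit.

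For the $p$-Laplace equation, Choi, Ko and Kwon \cite{CKK} recently proved error estimates for a loss that combines the $W^{-1,p'}(\Omega)$ norm of the interior residual with the trace norm $W^{1-1/p,p}(\pa\Omega)$. The convergence theorem in \cite{ACPRS} assumes that the boundary error vanishes in the same norm, although the networks there are trained with a mean-square penalty. Methods based on the energy or its dual are analyzed in \cite{DMZ,HLWXZ,KZ}. In \cite{CKK}, the fractional norm is motivated by the linear theory and by numerical comparisons. This leaves open whether a fractional norm is needed for convergence and, if so, how much smoothness it must measure.

Nonlinear potential theory suggests that the linear case is a poor guide. Wolff \cite{Wolff} for $p>2$, and Lewis \cite{Lewis} for $p<2$, found periodic $p$-harmonic functions in the half-plane whose limit at infinity differs from their boundary mean, and used them to disprove Fatou's theorem. Building on this, Llorente, Manfredi and Wu \cite{LMW} constructed sets of zero length and full $p$-harmonic measure. Akman, Lewis and Vogel extended these constructions to the disc and to complements of affine subspaces \cite{ALV1,ALV2}. These works are the closest to ours. They already show, in those geometries and without a source term, that the solution does not depend continuously on its boundary values in $L^q$. They do not address norms of positive smoothness, and they give no stability result.

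In this paper, we locate the transition between failure and stability in the scale $W^{s,q}(\pa\Omega)$, for all $1<p<\infty$, all bounded sources, and all bounded $C^2$ domains in $\R^d$, $d\ge2$. It occurs at $sq=\kappa$, where $\kappa=\kappa(p,d)$ is defined by the cell problem \eqref{eq:kappa}. The results hold both for the strong $L^2$ residual and for the dual residual of \cite{CKK}, and they can be summarized in three statements.

\begin{itemize}
\item[1.] \textbf{Error estimates above the critical exponent}: If $sq>\kappa$, a power of the loss bounds the error of every network with a given sup-norm bound, in $L^p(\Omega)$ and locally in $W^{1,p}$ (Theorem~\ref{thm:stable}). No bound on the energy of the network is assumed.

\item[2.] \textbf{Complete failure below the critical exponent}: If $sq<\kappa$, every solution of the differential equation, whatever its continuous boundary values, is the limit of uniformly bounded $\tanh$ networks whose loss tends to zero (Theorem~\ref{thm:fail}).

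\item[3.] \textbf{Size of the critical exponent}: We have $\kappa=0$ for $p=2$, and
\[
0<\kappa\le\frac{(p-1)(p-2)^2}{p^2+(p-2)^2}<\frac{p-1}{2}\qquad\text{for }p\neq2 .
\]
Near $p=2$ the explicit upper bound is sharp up to an absolute constant (Theorem~\ref{thm:kappa}). In particular, the standard PINN loss fails for every $p\ne2$, while half of the smoothness of the trace norm always suffices.
\end{itemize}

The main difficulty is that solutions cannot be superposed, so that the effects of different parts of the boundary data cannot be estimated separately. We overcome it by a localization lemma for the difference of two solutions with arbitrarily rough boundary values (Lemma~\ref{lem:loc}). This lemma connects both sides of the dichotomy to the same cell problem.

Section~\ref{sec:prelim} collects the tools, including an approximation result for the strong residual. Section~\ref{sec:loss} defines the losses and the exponent $\kappa$, and proves the localization lemma. Sections~\ref{sec:stable} and~\ref{sec:fail} treat the cases $sq>\kappa$ and $sq<\kappa$. Section~\ref{sec:kappa} estimates $\kappa$, and Section~\ref{sec:concl} lists what remains open.

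\section{Preliminary}\label{sec:prelim}

\subsection{Notations and auxiliary results}

Throughout, $1<p<\infty$, $d\ge2$ and $n=d-1$. We write $x=(x',t)\in\R^n\times\R$, $e_d=(0,1)$, $\HH=\{t>0\}$ and $B_r^+=B_r(0)\cap\HH$, and we identify $\pa\HH$ with $\R^n$. Periodic means $\mathbb Z^n$-periodic in $x'$, and $\T^n=\R^n/\mathbb Z^n$. Unless stated otherwise, $\Omega\subset\R^d$ is a bounded $C^2$ domain, and $\varrho(x)=\dist(x,\pa\Omega)$. The positive constants $c$ and $C$ may vary between occurrences.

For $0<s<1$ and $1\le q<\infty$ we set
\begin{equation}\label{eq:frac}
\|b\|_{W^{s,q}(\pa\Omega)}^q=\int_{\pa\Omega}\big(|b|^q+D_b\big)\dd S,
\qquad
D_b(y)=\int_{\pa\Omega}\frac{|b(y)-b(z)|^q}{|y-z|^{n+sq}}\dd S(z),
\end{equation}
and $W^{0,q}=L^q$. We use Hardy's inequality $\|z/\varrho\|_{L^p}\le C\|\nabla z\|_{L^p}$ for $z\in W_0^{1,p}(\Omega)$, and its analogue in $\HH$.

Let $A(\xi)=|\xi|^{p-2}\xi$, $\Delta_pu=\diver A(\nabla u)$ and $\calD(\xi,\zeta)=(A(\xi)-A(\zeta))\cdot(\xi-\zeta)$. It is standard that
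\begin{equation}\label{eq:alg}
\calD(\xi,\zeta)\simeq(|\xi|+|\zeta|)^{p-2}|\xi-\zeta|^2\simeq|A(\xi)-A(\zeta)|\,|\xi-\zeta|,
\end{equation}
with constants depending on $p$. Consequently,
\begin{align}
|\xi-\zeta|^p\le C\calD,\qquad |A(\xi)-A(\zeta)|^2&\le C(|\xi|+|\zeta|)^{p-2}\calD &&\text{if }p\ge2,\label{eq:alg+}\\
|A(\xi)-A(\zeta)|^{p'}&\le C\calD&&\text{if }p<2.\label{eq:alg-}
\end{align}

\subsection{The \texorpdfstring{$p$}{p}-Laplace equation}

We fix $f\in L^\infty(\Omega)$ and a Lipschitz function $g$ on $\pa\Omega$, and denote by $u^*$ the weak solution of
\begin{equation}\label{eq:pde}
-\Delta_pu=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\pa\Omega .
\end{equation}
The solution with the same source and boundary values $b$ is denoted by $u_b$. We write $H_O\psi$ for the $p$-harmonic function in a domain $O$ with boundary values $\psi$. The following facts are classical; see \cite{HKM,Trudinger} for (i), (iii) and Harnack's inequality, \cite{DiB,Tolksdorf} for (ii), and \cite{Lieberman} for (iv).

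\begin{theorem}\label{thm:std}
Let $O$ be a bounded Lipschitz domain, let $f\in L^\infty(O)$, and consider $-\Delta_pu=f$.
\begin{enumerate}[(i)]
\item For $b\in C(\pa O)$ there is a unique solution $u\in C(\overline O)\cap W^{1,p}_{\rm loc}(O)$ with boundary values $b$. It satisfies $\|u\|_\infty\le\|b\|_\infty+C\|f\|_\infty^{1/(p-1)}$, and it lies in $W^{1,p}(O)$ if $b$ is Lipschitz. The comparison principle holds on every bounded open set.
\item A solution in $B_1$ is bounded in $C^{1,\alpha'}(B_{1/2})$, for some $\alpha'>0$, in terms of $\|u\|_\infty$ and $\|f\|_\infty$. Nonnegative $p$-harmonic functions satisfy Harnack's inequality.
\item There is $\alpha\in(0,1)$ with the following property. If $u$ is a solution in $O\cap B_r(y)$, where $y\in\pa O$ and $r\le1$, and $u_+$ vanishes on $\pa O\cap B_r(y)$ continuously or in the sense of $W^{1,p}$ traces, then
\begin{equation}\label{eq:bdry}
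u(x)\le C\big(\sup u_++\|f\|_\infty^{1/(p-1)}\big)\big(|x-y|/r\big)^\alpha\quad\text{in }O\cap B_r(y).
\end{equation}
\item If $O$ and $b$ are of class $C^2$, then $u$ is bounded in $C^{1,\alpha'}(\overline O)$ in terms of $\|f\|_\infty$, $\|b\|_{C^2}$ and the $C^2$ character of $O$.
\end{enumerate}
The bounds in (ii) and (iv) hold uniformly in $\eps\in(0,1)$ if $A$ is replaced by $A_\eps(\xi)=(\eps^2+|\xi|^2)^{(p-2)/2}\xi$.
\end{theorem}

We also need the periodic problem in the half-space, which for $d=2$ is treated in \cite{Wolff}.

\begin{lemma}\label{lem:per}
Every periodic Lipschitz function $\phi$ has a unique bounded periodic $p$-harmonic extension $\Phi\in C(\overline\HH)$, and there is a number $\calE[\phi]$ such that
\begin{equation}\label{eq:decay}
|\Phi-\calE[\phi]|+|\nabla\Phi|\le Ce^{-ct}\|\phi\|_\infty\quad\text{for }t\ge1 .
\end{equation}
The supremum and infimum of $\Phi$ over $\{t\ge t_0\}$ are attained on $\{t=t_0\}$. If $\Psi\in C(\overline\HH)$ is a bounded periodic subsolution with $\Psi\le\phi$ on $\pa\HH$ and $\nabla\Psi\to0$ uniformly as $t\to\infty$, then $\Psi\le\Phi$.
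\end{lemma}

\begin{proof}
For existence, solve on $\T^n\times(0,T)$ with zero data on the top and let $T\to\infty$. For any bounded periodic solution, comparison with affine functions of $t$ of small slope gives the statement on extrema. By Harnack's inequality on $\T^n\times\{t_0+1\}$, the oscillation over $\{t\ge t_0\}$ then drops by a fixed factor when $t_0$ increases by one. Together with Theorem~\ref{thm:std}(ii), this gives \eqref{eq:decay}. For the last statement, which implies uniqueness, test with $(\Psi-\Phi-\eps)_+$, cut off between $t=T$ and $t=T+1$. The cutoff term vanishes as $T\to\infty$.
\end{proof}

Hence $\calE$ is monotone, and $\calE[c+\lambda\phi]=c+\lambda\calE[\phi]$ for $c,\lambda\in\R$. For $p=2$ it is the mean value. The next result says that this is false for all other $p$. It is proved for $d=2$, and extends to $d>2$ by adding variables.

\begin{theorem}[Wolff {\cite[Lemma 1]{Wolff}}, Lewis \cite{Lewis}]\label{thm:wolff}
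If $p\ne2$, there is a periodic Lipschitz function $\phi$ with $\calE[\phi]=0$ and $\int_{\T^n}\phi\neq0$.
\end{theorem}

\subsection{Neural networks}

Let $\NN$ be the class of $\tanh$ networks on $\R^d$ with one hidden layer of arbitrary width. It is dense in $C^2(\R^d)$ for $C^2$ convergence on compact sets \cite[Theorem 4.1]{Pinkus}. Solutions of \eqref{eq:pde} are in general not $C^2$, and a small strong residual can force large second derivatives \cite[Section 3]{CKK}. Nevertheless, the strong residual can always be made small.

\begin{proposition}\label{prop:dense}
Let $b\in C^\infty(\R^d)$. There are $v_j\in\NN$ such that $v_j\to u_b$ in $C^1(\overline\Omega)$ and $\Delta_pv_j+f\to0$ in $L^2(\Omega)$ and in $W^{-1,p'}(\Omega)$.
\end{proposition}

\begin{proof}
Convergence in $W^{-1,p'}$ follows from convergence in $C^1$, so we only consider $L^2$.

\emph{Step 1.} Solve the problem on $\{\dist(\cdot,\Omega)<\tau\}$ with data $b$ and a mollified source. By Theorem~\ref{thm:std}(iv) and uniqueness, the solutions tend to $u_b$ in $C^1(\overline\Omega)$ as $\tau\to0$. We may therefore assume that $f$ is smooth and that the function $u$ to be approximated is a solution on a larger domain.

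\emph{Step 2.} On that domain let $-\diver A_\eps(\nabla u_\eps)=f$, with the boundary values of $u$. Then $u_\eps$ is smooth and $u_\eps\to u$ in $C^1$ near $\overline\Omega$. Put $m=(\eps^2+|\nabla u_\eps|^2)^{1/2}$ and fix $\beta\in(0,1)$ with $\beta>2-p$. As in \cite{DS}, differentiate the equation in $x_i$ and test with $\eta^2\,\pa_iu_\eps(\eps^2+|\pa_iu_\eps|^2)^{-\beta/2}$, where $\eta$ is a cutoff equal to one on $\Omega$. The derivative of $y(\eps^2+y^2)^{-\beta/2}$ is at least $(1-\beta)(\eps^2+y^2)^{-\beta/2}$, so Young's inequality gives
\begin{equation}\label{eq:DS}
\int_\Omega m^{p-2-\beta}|D^2u_\eps|^2\le C\int\big(m^{p-\beta}|\nabla\eta|^2+\eta^2m^{1-\beta}|\nabla f|\big)\le C .
\end{equation}

\emph{Step 3.} For $|\xi|<\eps$, let $v=u_\eps+\xi\cdot x$. Where $\nabla v\ne0$, we have $\Delta_pv+f=(DA(\nabla u_\eps+\xi)-DA_\eps(\nabla u_\eps)):D^2u_\eps$. Moreover, with $\mu=\min\{2,p-2+\beta\}>0$,
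\[
\fint_{B_\eps}|DA(\nabla u_\eps+\xi)-DA_\eps(\nabla u_\eps)|^2\dd\xi\le C(\eps/m)^2m^{2p-4}\le C\eps^\mu m^{p-2-\beta}.
\]
The first inequality follows from the mean value theorem if $|\nabla u_\eps|\ge2\eps$, and otherwise from the local integrability of $|\xi|^{2p-4}$ in $\R^d$, $d\ge2$. By \eqref{eq:DS} and Sard's theorem, we can choose $\xi$ so that $\|\Delta_pv+f\|_{L^2(\Omega)}^2\le C\eps^\mu$ and all critical points of $v$ are nondegenerate.

\emph{Step 4.} Take $v_j\in\NN$ converging to $v$ in $C^2$ near $\overline\Omega$. Near each critical point of $v$, the maps $\nabla v_j$ are uniformly bi-Lipschitz for large $j$. Hence $|\nabla v_j|^{p-2}$ is bounded in $L^r(\Omega)$ for some $r>2$, and the distribution $\Delta_pv_j$ equals the function $DA(\nabla v_j):D^2v_j$. These functions converge to $\Delta_pv$ almost everywhere, and therefore in $L^2(\Omega)$.
\end{proof}

\section{Boundary losses for the \texorpdfstring{$p$}{p}-Laplace equation}\label{sec:loss}

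\subsection{The losses and the critical exponent}

For a Lipschitz function $v$ on $\overline\Omega$, let $R(v)=-\Delta_pv-f$. For $0\le s<1$ and $1\le q<\infty$, we study
\begin{equation}\label{eq:loss}
\calL_{s,q}(v)=\|R(v)\|_X+\|v-g\|_{W^{s,q}(\pa\Omega)},\qquad X=L^2(\Omega)\ \text{ or }\ X=W^{-1,p'}(\Omega),
\end{equation}
with the value $+\infty$ if $R(v)\notin X$. All results below hold for both choices of $X$. The standard PINN loss is $\calL_{0,2}$ with $X=L^2$. The loss proposed in \cite{CKK} is $\calL_{1-1/p,p}$ with $X=W^{-1,p'}$, up to weights and a power on the first term.

The critical exponent measures how badly Jensen's inequality fails when the mean is replaced by $\calE$.

\begin{definition}[Critical exponent]
We set
\begin{equation}\label{eq:kappa}
\kappa=\kappa(p,d)=\limsup_{N\to\infty}\frac1{\log N}\,
\sup\Big\{\calE[\phi]-\log\int_{\T^n}e^\phi\ :\ \phi\text{ periodic},\ \Lip\phi\le N\Big\}.
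\end{equation}
\end{definition}

\begin{lemma}\label{lem:norm}
We have $0\le\kappa\le n$. If $0<a<\kappa$, then for arbitrarily large $N$ there is a periodic $\phi$ with
\begin{equation}\label{eq:norm}
\calE[\phi]=0,\qquad\Lip\phi\le N,\qquad|\phi|\le d\log N,\qquad\int_{\T^n}e^\phi\le N^{-a}.
\end{equation}
\end{lemma}

\begin{proof}
The choice $\phi=0$ gives $\kappa\ge0$. In \eqref{eq:kappa} we may assume $\int e^\phi=1$. Integrating over a ball of radius $1/N$ around a maximum point gives $\phi\le n\log N+C$, so $\kappa\le n$. If $a<\kappa$, then for arbitrarily large $N$ some such $\phi$ has $\calE[\phi]\ge a\log N+1$. Since $\int e^{\phi_+}\le2$, the function $\phi_+-\calE[\phi_+]$ satisfies \eqref{eq:norm}.
\end{proof}

\subsection{A localization lemma}

The following lemma lets us compare two solutions whose boundary values are ordered only on part of the boundary. It is essential that no common modulus of continuity is assumed. We will also use its translates and dilates.

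\begin{lemma}[Localization]\label{lem:loc}
Let $u_k,v_k\in C(\overline{B_4^+})$ be uniformly bounded and $p$-harmonic in $B_4^+$, with $u_k\le v_k$ on $B_4\cap\pa\HH$. Suppose that $u_k\to c_0\in\R$ and $v_k\to v$ locally uniformly in $B_4^+$. Then $\liminf_{x\to0}v(x)\ge c_0$.
\end{lemma}

\begin{proof}
Fix $\ell>0$. We show that $(c_0-v-\ell)_+$ lies in $W^{1,p}(B_1^+)$ and has zero trace on $B_1\cap\pa\HH$. The lemma then follows from \eqref{eq:bdry} on letting $\ell\to0$.

Write $z_\ell=(u_k-v_k-\ell)_+$ and $\calD=\calD(\nabla u_k,\nabla v_k)$. For each $k$, the function $z_\ell$ vanishes near $\overline{B_2}\cap\pa\HH$. It is thus an admissible test function after multiplication by a cutoff supported in $B_2$. By Theorem~\ref{thm:std}(ii), $|\nabla u_k|+|\nabla v_k|\le C/t$ in $B_2^+$. All constants below are independent of $k$.

(Case $p\ge2$) For $j\ge0$, put $r_j=2-2^{-j}$, $\ell_j=\ell(1+2^{-j})/2$, and
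\[
S_j=B_{r_j}^+\cap\{u_k-v_k>\ell_j\},\qquad Y_j=1+\int_{S_j}t^{-p}.
\]
For fixed $k$, the sequence $Y_j$ is bounded. Let $\eta$ be a cutoff between $B_{r_j}$ and $B_{r_{j+1}}$, and let $z=z_{\ell_{j+1}}$. Testing the difference of the equations with $\eta^2z$ and using \eqref{eq:alg+}, we obtain
\[
\int\eta^2|\nabla z|^p\le C\int_{\{z>0\}}\eta^2\calD\le C\int t^{2-p}z^2|\nabla\eta|^2 .
\]
Since $z$ is bounded, H\"older's inequality gives
\begin{equation}\label{eq:cacc}
\int|\nabla(\eta z)|^p\le C2^{jp}\int_{S_{j+1}}t^{2-p}\le C2^{jp}\,Y_{j+1}^{1-2/p}.
\end{equation}
On $S_j$ we have $\eta z\ge2^{-j-2}\ell$. Hence Hardy's inequality yields $Y_j\le C_\ell4^{jp}Y_{j+1}^{1-2/p}$. The exponent is less than one and the sequence is bounded, so iteration gives
\[
\log Y_1\le\sum_{j\ge1}(1-2/p)^{j-1}\log(C_\ell4^{jp})<\infty .
\]
By \eqref{eq:cacc} with $j=0$, the functions $z_\ell$ are bounded in $W^{1,p}(B_1^+)$ uniformly in $k$. The claim follows by weak convergence.

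(Case $p<2$) Let $\eta$ be a cutoff between $B_1$ and $B_2$. Testing with $\eta^pz_\ell$ and using \eqref{eq:alg-}, we get $\int_{\{z_\ell>0\}}\eta^p\calD\le C\int z_\ell^p|\nabla\eta|^p\le C$. By \eqref{eq:alg}, $\int_{B_1^+}t^{2-p}|\nabla z_\ell|^2\le C$. Since $2-p<1$, H\"older's inequality bounds $z_\ell$ in $W^{1,r}(B_1^+)$ for some $r>1$, so the limit has zero trace. Finally, $\calD\to|\nabla v|^p$ locally uniformly, and Fatou's lemma shows that the limit lies in $W^{1,p}(B_1^+)$.
\end{proof}

\section{Error estimates above the critical exponent}\label{sec:stable}

We first translate the inequality $a>\kappa$ into a Liouville property in the half-space. A blow-up argument then turns it into a pointwise estimate in $\Omega$.

\begin{lemma}\label{lem:liou}
Let $a>\kappa$ and $L\ge1$. There is $\theta_0>0$ with the following property. Suppose that $W:\HH\to(0,\infty)$ is locally Lipschitz and
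\begin{equation}\label{eq:W}
W(e_d)=1,\qquad t\,|\nabla\log W|\le L,\qquad\int_{[0,1]^n}W(x',t)\dd x'\le Lt^a\quad(0<t\le1).
\end{equation}
Then, for $0<\theta\le\theta_0$, no $p$-harmonic function $u$ in $\HH$ satisfies $u(e_d)=1$ and $|u|\le W^\theta$.
\end{lemma}

\begin{proof}
Suppose that there are such $u_k$ and $W_k$ with $\theta_k\to0$. By \eqref{eq:W},
\begin{equation}\label{eq:logW}
|\log W_k(x',t)|\le L(|x'|+|\log t|).
\end{equation}
Every locally uniform limit of $u_k$ therefore has its maximum $1$ at $e_d$. By Harnack's inequality, $u_k\to1$ locally uniformly.

Fix $0<\eps<1/(2L)$ and put $\tau_k=e^{-\eps/\theta_k}$. Let $\phi_k$ be the periodic function, even in each variable, that equals $\log W_k(\cdot,\tau_k)$ on $[0,\frac12]^n$. For large $k$,
\begin{equation}\label{eq:phik}
\Lip\phi_k\le L/\tau_k,\qquad\int_{\T^n}e^{\phi_k}\le2^nL\tau_k^a,\qquad|\theta_k\phi_k|\le2L\eps .
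\end{equation}
Let $v_k$ be the periodic $p$-harmonic extension of $1+\theta_k\phi_k+4L^2\eps^2$. Along a subsequence, $v_k\to v$ locally uniformly. The functions $u_k(\cdot+\tau_ke_d)$ are uniformly bounded on bounded subsets of $\overline\HH$ by \eqref{eq:logW}. Since $e^y\le1+y+y^2$ for $|y|\le1$, they lie below $v_k$ on $[0,\frac12]^n\times\{0\}$. Lemma~\ref{lem:loc} and the symmetry of $v$ show that $\liminf v\ge1$ at every point of $\pa\HH$ outside the grid $Z=\bigcup_i\{x_i\in\frac12\mathbb Z\}$.

We claim that $v\ge1$ in $\HH$. Suppose that $S=\sup(1-v)>0$. By Lemma~\ref{lem:per}, $S$ is also the supremum over $\{t\le1\}$. Given $x=(x',t)$ with $t\le1$, choose $y\in\pa\HH$ with $|y-x'|\le\sqrt n\,t$ and $\dist(y,Z)\ge t/8$. By \eqref{eq:bdry}, $1-v\le S/2$ at $y+cte_d$. Harnack's inequality for $S-(1-v)$ gives $1-v(x)\le(1-c')S$, with $c'>0$ independent of $x$. This is a contradiction.

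Hence $\min_{\{t=1\}}v_k\ge1-o(1)$, and Lemma~\ref{lem:per} gives $\theta_k\calE[\phi_k]\ge-4L^2\eps^2-o(1)$. As $1/\theta_k=\eps^{-1}\log(1/\tau_k)$, we deduce from \eqref{eq:phik} that
\[
\calE[\phi_k]-\log\int_{\T^n}e^{\phi_k}\ge\big(a-4L^2\eps-o(1)\big)\log(1/\tau_k).
\]
Thus $\kappa\ge a-4L^2\eps$, which is false for small $\eps$.
\end{proof}

For the rest of this section, let $a=sq>\kappa$; in particular $s>0$. To a Lipschitz function $b$ on $\pa\Omega$ we associate an extension by local averages and a weight:
\[
G_b(x)=\frac{\int_{\pa\Omega}\omega(x,y)b(y)\dd S(y)}{\int_{\pa\Omega}\omega(x,y)\dd S(y)},
\qquad
W_b(x)=\varrho(x)^{1+a}\int_{\pa\Omega}\frac{1+D_b(y)}{|x-y|^d}\dd S(y).
\]
Here $\omega(x,y)=(2-|x-y|/\varrho(x))_+$, and $D_b$ is defined in \eqref{eq:frac}. With $\Sigma=\pa\Omega\cap B_{2\varrho(x)}(x)$, Jensen's inequality gives
\[
(\varrho|\nabla G_b|)^q\le C\fint_\Sigma\fint_\Sigma|b(y)-b(z)|^q\le C\varrho^{a-n}\int_\Sigma D_b\le CW_b .
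\]
If $|b|\le M$, then also $\varrho|\nabla G_b|\le CM$. Hence, for $0<\theta\le1/q$,
\begin{equation}\label{eq:GW}
\varrho|\nabla G_b|\le CW_b^\theta,\qquad W_b\ge c\varrho^a,\qquad\varrho|\nabla\log W_b|\le1+a+d .
\end{equation}

\begin{proposition}\label{prop:point}
Let $sq>\kappa$. There is $\theta>0$ such that, for every $M>0$ and every Lipschitz $b$ with $|b|\le M$,
\[
|u_b-G_b|\le CW_b^\theta\quad\text{in }\Omega .
\]
The constant $C$ depends on $b$ only through $M$.
\end{proposition}

\begin{proof}
Let $L=L(a,d)$ be the constant obtained below, and take $\theta\le\min\{\theta_0,1/q\}$ with $a\theta<\alpha/2$. Applying \eqref{eq:bdry} with $r=\varrho^{1/2}$ gives $|u_b-G_b|\le C_b\varrho^{\alpha/2}$, where $C_b$ depends on $\Lip b$. So $|u_b-G_b|/W_b^\theta$ tends to zero at $\pa\Omega$ and attains its maximum in $\Omega$.

Suppose that for a sequence $b_k$ these maxima $K_k$, attained at $x_k$, tend to infinity. We write $u_k,G_k,W_k$ for the associated functions. Since $u_k-G_k$ is uniformly bounded, $\varrho_k=\varrho(x_k)\to0$. Let $T_k$ be a similarity of ratio $\varrho_k$ that maps $e_d$ to $x_k$ and $0$ to a nearest boundary point. Then $\Omega_k=T_k^{-1}\Omega$ converges locally to $\HH$, and $\tilde\varrho_k=\dist(\cdot,\pa\Omega_k)\to t$. Set
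\[
\tilde u_k=\frac{u_k\circ T_k-G_k(x_k)}{u_k(x_k)-G_k(x_k)},\qquad\tilde W_k=\frac{W_k\circ T_k}{W_k(x_k)} .
\]
The denominator of $\tilde u_k$ has modulus $K_kW_k(x_k)^\theta\ge c\varrho_k^{a\theta}$. Hence $|\Delta_p\tilde u_k|\le C\varrho_k^{p-a\theta(p-1)}\to0$. By \eqref{eq:GW}, on compact subsets of $\HH$ the functions $\log\tilde W_k$ are uniformly Lipschitz and $|\tilde u_k|\le\tilde W_k^\theta+O(1/K_k)$. Along a subsequence, $\tilde W_k\to W$ and $\tilde u_k\to u$, where $u$ is $p$-harmonic, $u(e_d)=1$ and $|u|\le W^\theta$.

The first two conditions in \eqref{eq:W} are clear. For the third, note that
\[
\tilde W_k(x)=\tilde\varrho_k(x)^{1+a}\int\frac{|e_d-y|^d}{|x-y|^d}\dd\nu_k(y)
\]
for a probability measure $\nu_k$ on $\pa\Omega_k$. Fix $t\le1$. For large $k$, every $y\in\pa\Omega_k$ satisfies $|y|\ge2\sqrt d$ or $|y_d|\le t/2$. In either case, the integral of the kernel over $x'\in[0,1]^n$ is at most $C(d)/t$. So $W$ satisfies \eqref{eq:W} with some $L=L(a,d)$, contradicting Lemma~\ref{lem:liou}.
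\end{proof}

We can now prove our first main result.

\begin{theorem}[\textit{A posteriori} estimate]\label{thm:stable}
Let $sq>\kappa$. There is $\gamma>0$ such that, for every $M>0$ and $\Omega'\Subset\Omega$, there is $C>0$ with
\[
\|v-u^*\|_{L^p(\Omega)}+\|v-u^*\|_{W^{1,p}(\Omega')}\le C\,\calL_{s,q}(v)^\gamma
\]
for all Lipschitz functions $v$ satisfying $\|v\|_{L^\infty(\Omega)}\le M$ and $\calL_{s,q}(v)\le1$.
\end{theorem}

\begin{proof}
Let $\ell=\calL_{s,q}(v)$, which we may assume positive, and let $b=v|_{\pa\Omega}$. For both choices of $X$,
\begin{equation}\label{eq:pair}
|\langle R(v),\varphi\rangle|\le C\ell\big(\|\varphi\|_\infty+\|\nabla\varphi\|_{L^p}\big)\quad\text{for }\varphi\in W_0^{1,p}(\Omega)\cap L^\infty(\Omega).
\end{equation}

\emph{Step 1: the boundary residual.} Since $g$ is Lipschitz, $D_g$ is bounded and $D_b\le C(1+D_{b-g})$. Therefore
\[
W_b+W_g\le C(\varrho^a+\varrho^{a-n}\ell^q),\qquad|G_b-G_g|\le C\varrho^{-n/q}\ell .
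\]
Put $\rho=\ell^{q/(2n)}$. Proposition~\ref{prop:point}, applied to $b$ and $g$, gives $|u_b-u^*|\le C(\ell^{1/2}+\rho^{a\theta})$ on $\{\varrho=\rho\}$. By comparison, the same bound holds on $\{\varrho\ge\rho\}$. The rest of $\Omega$ has measure at most $C\rho$, so
\[
\|u_b-u^*\|_{L^p}\le C(\ell^{1/2}+\rho^{a\theta}+\rho^{1/p}).
\]

\emph{Step 2: the interior residual.} Let $z=v-u_b$, $m=\max\{1,\frac1{p-1}\}$ and $Z=|z|^{m-1}z\in W_0^{1,p}(\Omega)$. With $\calD=\calD(\nabla v,\nabla u_b)$, we claim that
\begin{equation}\label{eq:Z}
\|\nabla Z\|_{L^p}^p\le Cm\int_\Omega|z|^{m-1}\calD=C\langle R(v),Z\rangle .
\end{equation}
For $p\ge2$ this is \eqref{eq:alg+}. For $p<2$ we have $m-1=(2-p)m$, so \eqref{eq:alg} and H\"older's inequality give
\[
\|\nabla Z\|_{L^p}^p\le C\Big(\int_\Omega|z|^{m-1}\calD\Big)^{p/2}\Big(\int_\Omega|Z|^p\big(|\nabla z|+|\nabla u_b|\big)^p\Big)^{1-p/2}.
\]
Since $|z|\le C$ and $|\nabla u_b|\le C/\varrho$, Hardy's inequality bounds the last integral by $C\|\nabla Z\|^p_{L^p}$. This proves \eqref{eq:Z}. By \eqref{eq:pair} and $\ell\le1$, it follows that $\|\nabla Z\|_{L^p}^p\le C\ell$. Hence $\|z\|_{L^p}\le C\ell^{1/(mp)}$. Together with Step 1, this bounds $e=v-u^*$ in $L^p(\Omega)$ by a power of $\ell$.

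\emph{Step 3: the gradient.} Let $\eta\in C_0^\infty(\Omega)$ be a cutoff equal to one on $\Omega'$, and put $Y=\|\eta\nabla e\|_{L^p}$. Testing with $\eta^pe$ gives
\[
\int_\Omega\eta^p\calD(\nabla v,\nabla u^*)\le C\ell(1+Y)+C\|e\|_{L^p}(1+Y)^{p-1}.
\]
The left side is at least $cY^p$ if $p\ge2$. By H\"older's inequality, it is at least $cY^2(1+Y)^{p-2}$ if $p<2$. Thus $Y\le C$, and then $Y^{\max\{p,2\}}\le C(\ell+\|e\|_{L^p})$.
\end{proof}

\section{Failure of the loss below the critical exponent}\label{sec:fail}

We now construct very small subsets of $\pa\Omega$ on which the boundary values alone almost determine a bounded solution. The idea of repeating one defect of the mean value property at many scales is due to Wolff \cite{Wolff}. To reach the exact exponent on a curved boundary, we first extract from the cell problem a finite configuration that is stable under perturbation, and then iterate it along a tree.

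\begin{definition}\label{def:pattern}
Let $0<a<n$. An \emph{$a$-pattern} consists of open boxes $Q=(-l,l)^n\times(T,3T)$ and $U$ with $Q\Subset U\Subset\HH$, a Lipschitz function $\psi$ on $\pa U$, and finitely many maps $\Gamma_i(x)=y_i+r_ix$, where $y_i\in\pa\HH$ and $r_i>0$, with weights $w_i>0$, such that
\begin{enumerate}[(P1)]
\item $H_U\psi>0$ on $\overline Q$;
\item every $x\in\pa U$ lies in some $\Gamma_iQ$ with $\log w_i>\psi(x)$;
\item $\sum_iw_ir_i^{n-a}<1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pattern}
There is $C_0=C_0(d)$, and for each $\eps\in(0,\frac14)$ a constant $C_\eps$, with the following property. Let $0<a<n$ and $K,N\ge1$. Let $\phi$ be periodic with $\calE[\phi]=0$, $|\phi|\le K$ and $\Lip\phi\le N$. If
\begin{equation}\label{eq:crit}
(C_\eps N)^a\,e^{C_0\eps K}\int_{\T^n}e^\phi<1,
\end{equation}
then an $a$-pattern exists. In particular, one exists whenever $0<a<\kappa$.
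\end{lemma}

\begin{proof}
Let $D=(-1,1)^n\times(0,1)$ and $l=1-\eps$. Let $\zeta:\pa D\to[0,1]$ be a Lipschitz function that vanishes off the bottom face and equals one on $[-1+\frac\eps2,1-\frac\eps2]^n\times\{0\}$. For a small $T=T(\eps)$ and an integer $k\ge1$, put $S=T^{-\alpha/2}$ and
\[
\psi_0=\zeta\,\phi(kx')-(1-\zeta)KS .
\]
We claim that $k$ can be chosen, independently of $\phi$, $K$ and $N$, so that
\begin{equation}\label{eq:claim}
H_D\psi_0\ge-\eps K\quad\text{on }[-l,l]^n\times[T/2,3T].
\end{equation}
By homogeneity, take $K=1$. Suppose that for every $k$ some $\phi_k$ violates \eqref{eq:claim}. Let $\Phi_k$ be its periodic extension, and $v_k$ the corresponding function $H_D\psi_0$. Along a subsequence, $v_k\to v$ with $|v|\le S$. By \eqref{eq:decay}, $\Phi_k(kx)\to0$ locally uniformly, and this function equals $v_k$ where $\zeta=1$. Lemma~\ref{lem:loc} gives $\liminf v\ge0$ on $(-1+\frac\eps2,1-\frac\eps2)^n\times\{0\}$. By \eqref{eq:bdry}, $v\ge-CS(T/\eps)^\alpha\ge-\eps/2$ on the set in \eqref{eq:claim}, provided $T$ was chosen small. This contradiction proves the claim.

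Now set
\[
m=\lceil8\sqrt n\,kN/\eps\rceil,\quad r=\frac1{m(1-2\eps)},\quad\tau=2rT,\quad U=D+\tau e_d,\quad\psi=\psi_0(\cdot-\tau e_d)+2\eps K .
\]
Since $\tau\le T/2$, (P1) follows from \eqref{eq:claim}.

Divide the bottom face of $U$ into $m^n$ closed cubes of side $2/m$. On each of them, $\phi(kx')$ oscillates by less than $\eps$, and $\psi\le\phi(kx')+2\eps K$. Each cube lies in a horizontal translate of $rQ$. We give this translate the weight $\exp(\min\phi(kx')+3\eps K)$, with the minimum taken over the cube. These maps contribute at most $(1-2\eps)^{-n}e^{3\eps K}\int e^\phi$ to $\sum w_ir_i^n$.

We cover the other faces by horizontal translates of $2^jrQ$, where $j\ge0$ and $2^jr\le2/T$, all with weight $e^{-KS+3\eps K}$. For each $j$, at most $C(1+(2^jr)^{1-n})$ translates are needed. Their total contribution is at most $CT^{-n}e^{-KS+3\eps K}$. Since $\int e^\phi\ge e^{-K}$, and $CT^{-n}e^{1-S}\le\eps$ for small $T$, this is at most $\eps e^{3\eps K}\int e^\phi$.

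Thus (P2) holds, and $\sum w_ir_i^n\le e^{C_0\eps K}\int e^\phi$. All ratios satisfy $r_i\ge r\ge1/(C_\eps N)$, so \eqref{eq:crit} implies (P3).

Finally, let $a<a_1<\kappa$, and take $\phi$ from Lemma~\ref{lem:norm} with exponent $a_1$. Then \eqref{eq:crit} holds with $K=d\log N$ if $C_0d\eps<a_1-a$ and $N$ is large.
\end{proof}

\begin{proposition}\label{prop:set}
Suppose that an $a$-pattern exists. Let $0<a'<a$, $M\ge1$, $\eps\in(0,1)$, and $h\in C(\overline\Omega)$ with $|h|\le M$. There is $\rho_0\in(0,\eps)$ such that, for every small $r>0$, some union $E_r\subset\pa\Omega$ of at most $r^{a'-n}$ surface balls of radius $r$ has the following property. If $u\in C(\overline\Omega)\cap W^{1,p}_{\rm loc}(\Omega)$ satisfies $|u|\le M$, $|\Delta_pu|\le M$ and $u=h$ on $E_r$, then $|u-h|\le3\eps$ on $\{\varrho=\rho_0\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} Put $\beta=n-a$ and $\lambda=\sum w_ir_i^\beta<1$. Fix $\nu\in(0,1)$ with $\beta/(1-\nu)<n-a'$. Since $H_Ue^{-\theta\psi}\le1-\theta H_U\psi+C\theta^2$ for small $\theta$, we can fix $\theta>0$ such that
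\[
\beta\theta<\alpha\nu\qquad\text{and}\qquad H_Ue^{-\theta\psi}<1\ \text{ on }\overline Q .
\]
For a small $\sigma>0$, the solution of $-\Delta_pV=\sigma$ in $U$ with $V=e^{-\theta\psi}$ on $\pa U$ also satisfies $V<1$ on $\overline Q$. By compactness, there is $0<\eta<\dist(U,\pa\HH)$ such that the $\eta$-neighborhood of $\overline Q$ lies in $U\cap\{V<1\}$, and (P2) holds with $B_\eta(x)\subset\Gamma_iQ$.

\emph{Step 2: the tree.} Fix $y\in\pa\Omega$. Choose coordinates in which $y=0$ and $\Omega$ is locally $\{t>\varphi(x')\}$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Let $F(x',t)=(x',t+\varphi(x'))$, and let $r_0>0$ be small. For a word $I=i_1\dots i_j$, possibly empty, put
\[
\Gamma_I=r_0\,\Gamma_{i_1}\circ\dots\circ\Gamma_{i_j},\qquad r_I=r_{i_1}\cdots r_{i_j},\qquad w_I=w_{i_1}\cdots w_{i_j}.
\]
Then
\begin{equation}\label{eq:words}
\sum_{|I|=j}w_Ir_I^\beta=\lambda^j,\qquad\text{and in particular}\qquad w_I^{-\theta}\ge r_I^{\beta\theta}.
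\end{equation}
Call $I$ \emph{heavy} if $I$ and all its prefixes have weight at least $c_1=(\eps/2M)^{1/\theta}$. For heavy words, $r_I^\beta\le\lambda^{|I|}/c_1$. Summing a geometric series, we see that $\Gamma_I0$, $\Gamma_I\overline U$ and the sets $\Gamma_{Ii}Q$ lie in $B_{C_1r_0}$ for all heavy $I$, with $C_1$ independent of $r_0$. We take $r_0$ so small, uniformly in $y$, that on $B^+_{2C_1r_0}$ the chart is valid, $|\nabla\varphi|\sup_U|x|<\eta$, and $|h\circ F-h(y)|\le\eps$.

Let $\rho=r^{1/(1-\nu)}$. Define $E_r^y$ as the union of the surface balls of radius $r$ centered at $F\Gamma_I0$, over all heavy $I$ with $\rho\min_ir_i\le r_I\le\rho$. By \eqref{eq:words}, there are at most $C\rho^{-\beta}=o(r^{a'-n})$ of them. We will show that, for small $r$,
\begin{equation}\label{eq:goal}
u=h\ \text{ on }E_r^y\quad\Longrightarrow\quad|u-h(y)|\le2\eps\ \text{ on }F(r_0Q).
\end{equation}
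This proves the proposition with $\rho_0=2Tr_0$, because finitely many of the open sets $F(r_0Q)$ cover $\{\varrho=\rho_0\}$.

\emph{Step 3: propagation.} Let $z=\pm(u-h(y))-\eps$. Call $I$ \emph{active} if $\sup_{F\Gamma_IQ}z>\eps w_I^{-\theta}$. If \eqref{eq:goal} fails, the empty word is active for one choice of sign. Since $z\le2M$, an active word has weight at least $c_1$. We claim that every heavy active word $I$ has an active child $Ii$.

Suppose not. Put $\mu=\eps w_I^{-\theta}$, and let $\tilde\Gamma=\Gamma_I+\varphi(\Gamma_I0)e_d$, which is a similarity. By the bound on $\nabla\varphi$, for $x\in\overline U$ we have
\begin{equation}\label{eq:shift}
\tilde\Gamma x=F\Gamma_I(x-\delta e_d),\qquad F\Gamma_Ix=\tilde\Gamma(x+\delta e_d),\qquad\text{with }|\delta|=|\delta(x')|<\eta .
\end{equation}
So $\tilde z=\mu^{-1}z\circ\tilde\Gamma$ is defined on $\overline U$. If $x\in\pa U$ and $i$ is given by (P2), then $\tilde\Gamma x\in F\Gamma_{Ii}Q$. Hence $\tilde z(x)\le w_i^{-\theta}\le e^{-\theta\psi(x)}$. Moreover, by \eqref{eq:words} and the boundedness of $r_I$,
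\[
-\Delta_p\tilde z\le M(r_0r_I)^p\mu^{1-p}\le M\eps^{1-p}r_0^p\,r_I^{p-\beta\theta(p-1)}\le\sigma
\]
if $r_0$ is small. Thus $\tilde z\le V$ in $U$. By \eqref{eq:shift}, $z\le\mu$ on $F\Gamma_IQ$, so $I$ is not active. This proves the claim.

\emph{Step 4: conclusion.} We obtain an infinite chain of heavy active words, along which $r_I\to0$. Let $I$ be its first word with $r_I\le\rho$. The surface ball of radius $r$ around $F\Gamma_I0$ belongs to $E_r^y$, so $z\le0$ on it. The set $F\Gamma_IQ$ lies within distance $C\rho$ of its center. By \eqref{eq:words} and \eqref{eq:bdry},
\[
c\rho^{\beta\theta}\le\eps w_I^{-\theta}<\sup_{F\Gamma_IQ}z\le C(\rho/r)^\alpha=C\rho^{\alpha\nu}.
\]
The constants do not depend on $u$ or $r$, and $\beta\theta<\alpha\nu$. So this is impossible for small $r$, and \eqref{eq:goal} follows.
\end{proof}

Our second main result says that, below the critical exponent, a vanishing loss places no restriction on the boundary values of the limit.

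\begin{theorem}[Failure of the loss]\label{thm:fail}
Suppose that $sq<\kappa$ or, more generally, that an $a$-pattern with $a>sq$ exists. Let $\hat g\in C(\pa\Omega)$ be arbitrary. There are networks $v_j\in\NN$, uniformly bounded on $\Omega$, such that
\[
\calL_{s,q}(v_j)\to0\qquad\text{and}\qquad v_j\to u_{\hat g}\quad\text{locally uniformly and in }L^p(\Omega).
\]
Here the loss is formed with the original data $g$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pattern}, it suffices to treat the second hypothesis. Fix $sq<a'<a$ and $\eps\in(0,1)$. Choose a Lipschitz function $h$ on $\overline\Omega$ with $|h-u_{\hat g}|\le\eps$. Let $M\ge1$ bound $|f|$, $|h|$ and all solutions whose boundary values are bounded by $\|g\|_\infty+\|\hat g\|_\infty+1$. We can take $M$ independent of $\eps$. With $E_r$ from Proposition~\ref{prop:set}, put
\[
b=g+\big(1-\dist(\cdot,E_r)/r\big)_+(h-g).
\]
Then $b=h$ on $E_r$, so $|u_b-u_{\hat g}|\le4\eps$ on $\{\varrho=\rho_0\}$. By comparison, the same holds on $\{\varrho\ge\eps\}$.

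The function $b-g$ is bounded, has Lipschitz constant at most $C/r$, and is supported in a set of surface measure at most $Cr^{a'}$. For $s>0$ it follows that $D_{b-g}\le Cr^{-sq}$, and by symmetry $\int D_{b-g}$ is at most twice the integral over the support. In all cases,
\[
\|b-g\|_{W^{s,q}(\pa\Omega)}^q\le Cr^{a'-sq}\to0\quad\text{as }r\to0 .
\]
Fix $r$ so that this norm is below $\eps$. Next, approximate $b$ uniformly by smooth functions with bounded Lipschitz constants. They also converge in $W^{s,q}(\pa\Omega)$, and their solutions converge uniformly. Proposition~\ref{prop:dense} now gives $v\in\NN$ with $|v|\le M+1$, $\calL_{s,q}(v)\le2\eps$, and $|v-u_{\hat g}|\le5\eps$ on $\{\varrho\ge\eps\}$. Let $\eps\to0$.
\end{proof}

\begin{remark}
If $\hat g\ne g$, these networks are unbounded in $W^{1,p}(\Omega)$, since the trace is weakly continuous. So the theorem does not conflict with results that control the energy, such as those for the penalized Deep Ritz method \cite{DMZ}. It shows that a small loss does not certify accuracy. It does not say which sequence a given optimizer will produce.
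\end{remark}

\section{Estimates for the critical exponent}\label{sec:kappa}

It remains to show that the range $sq<\kappa$ is nonempty, and to give an explicit range in which $sq>\kappa$.

\begin{theorem}[Size of the critical exponent]\label{thm:kappa}
Let $d\ge2$. Then $\kappa(2,d)=0$, and for $p\neq2$,
\begin{equation}\label{eq:upper}
0<\kappa(p,d)\le\frac{(p-1)(p-2)^2}{p^2+(p-2)^2}.
\end{equation}
There are absolute constants $c,\delta_0>0$ such that $\kappa(p,d)\ge c(p-2)^2$ whenever $|p-2|\le\delta_0$.
\end{theorem}

\begin{proof}
For $p=2$, Jensen's inequality gives $\kappa=0$. Let $p\ne2$.

(Positivity) A small multiple $\phi$ of the function in Theorem~\ref{thm:wolff}, with the appropriate sign, satisfies $\calE[\phi]=0$, $|\phi|\le1$ and $\int e^\phi<1$. Hence \eqref{eq:crit} holds with $K=1$ if we choose first $\eps$ and then $a>0$ small. So an $a$-pattern exists. If $\kappa<a$, take $s,q$ with $\kappa<sq<a$. Then Theorem~\ref{thm:fail} with $\hat g=g+1$ contradicts Theorem~\ref{thm:stable}. Thus $\kappa\ge a>0$.

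(Upper bound) Put
\[
k=\frac{|p-2|}{p}<1,\qquad\beta=\frac{p-1}{1+k^2},\qquad a=\beta k^2,\qquad\mu=\beta(\beta k)^{p-2}.
\]
Then $a$ is the right side of \eqref{eq:upper}, and $a+\beta=p-1$. For $y=e^{2z}$, convexity of $\sinh$ on $[0,\infty)$ gives
\[
|y^{p-1}-y|=2y^{p/2}|\sinh((p-2)z)|\le2ky^{p/2}|\sinh(pz)|\le k(y^p+1).
\]
Taking $y=|\xi|/(\beta k)$ and multiplying by $\beta(\beta k)^{p-1}$, we obtain
\begin{equation}\label{eq:ptw}
|\beta A(\xi)-\mu\xi|\le|\xi|^p+\mu a\quad\text{for all }\xi\in\R^d .
\end{equation}
Let $\phi$ satisfy the first three conditions in \eqref{eq:norm}, let $\Phi$ be its extension, and put $\xi=t\nabla\Phi$. Since $\Phi$ is $p$-harmonic, \eqref{eq:ptw} gives, in the weak sense,
\[
\diver\Big(e^\Phi\big(t^\beta A(\nabla\Phi)-\mu t^{-a}e_d\big)\Big)
=e^\Phi t^{-1-a}\Big(|\xi|^p+\mu a+\big(\beta A(\xi)-\mu\xi\big)\cdot e_d\Big)\ge0 .
\]
Therefore
\[
J(t)=t^{-a}\int_{\T^n}e^\Phi\big(\mu-A(\xi)\cdot e_d\big)\dd x'
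\]
is nonincreasing. At $t_1=\log N$, both $\Phi$ and $\xi$ are $o(1)$ by \eqref{eq:decay}, so $J(t_1)\ge\mu t_1^{-a}/2$ for large $N$. Let $t_0=N^{-1}(\log N)^{-1/\alpha}$. By \eqref{eq:bdry} with $r=1/N$, we have $|\Phi-\phi(x')|\le C$ on $\HH\cap B_{2t_0}((x',0))$. Hence $|\xi|\le C$ on $\{t=t_0\}$, and $J(t_0)\le Ct_0^{-a}\int e^\phi$. We conclude that $\int e^\phi\ge c(t_0/t_1)^a=N^{-a-o(1)}$. By Lemma~\ref{lem:norm}, $\kappa\le a$.

(Lower bound near $p=2$) By adding variables, we may assume $d=2$. After a dilation, we may use the period $2\pi$; a bar denotes the mean in $x_1$. Write $\delta=p-2$. We construct a lacunary subsolution whose frequency ratio does not depend on $\delta$.

Let $z=x_1+it$, $w=e^{iz}$, $F(z)=w+w^2/4$ and $h=\operatorname{Re}F$. Then $|\nabla h|\ge e^{-t}/2$, and $|h_{ee}|\le2e^{-t}$ for every unit vector $e$. Let $H$ be the value of $h_{ee}$ for $e=\pm\nabla h/|\nabla h|$. Then $H=\operatorname{Re}(F''|F'|^2/(F')^2)$. From
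\[
F'=i\big(w+\tfrac12w^2\big),\qquad F''/F'=i\big(1+\tfrac12w-\tfrac14w^2+\cdots\big),
\]
we get $\overline H(t)=\frac12e^{-2t}-\frac18e^{-4t}>0$. We can therefore choose $\eta>0$, $T>1$ and a smooth function $\chi(t)\in[0,1]$ supported in $[1/T,T]$, such that
\[
P=-\chi H+2(1-\chi)e^{-t}+2\eta e^{-t/2}\qquad\text{satisfies}\qquad m=-\int_0^\infty t\,\overline P(t)\dd t>0 .
\]
Let $\zeta$ be the bounded periodic solution of $\Delta\zeta=P$ in $\HH$ with $\zeta=-m$ on $\pa\HH$. It is smooth up to the boundary. Its mean is $\int_t^\infty(\tau-t)\overline P(\tau)\dd\tau$, and $\zeta-\overline\zeta$ is harmonic for $t>T$. Hence $|\zeta|+|\nabla\zeta|+|D^2\zeta|\le Ce^{-t/2}$.

Put $u_0=\sgn(\delta)h+|\delta|\zeta$. For small $|\delta|$, the inequality
\begin{equation}\label{eq:sub}
\Delta u_0+\delta(u_0)_{ee}=|\delta|\big(P+h_{ee}+\delta\zeta_{ee}\big)\ge0
\end{equation}
holds for all unit vectors $e$ if $t\notin[1/T,T]$. If $t\in[1/T,T]$, it holds for all $e$ within a fixed distance $\eta'>0$ of $\pm\nabla h/|\nabla h|$.

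Let $u(x)=\sum_{j=0}^{J-1}u_0(\lambda^jx)$, with an integer $\lambda\ge4$. If $\lambda^jt\in[1/T,T]$ and $0\le j<J$, then
\[
\big|\lambda^{-j}\nabla u(x)-\sgn(\delta)\nabla h(\lambda^jx)\big|\le C|\delta|+C\sum_{i\ge1}\big(\lambda^{-i}+\lambda^ie^{-\lambda^i/(2T)}\big).
\]
We fix $\lambda$ large and $\delta_0$ small, both absolute. Then, wherever $\nabla u\neq0$, \eqref{eq:sub} applies to every term with $e=\nabla u/|\nabla u|$. At such points,
\[
\Delta_pu=|\nabla u|^{p-2}(\Delta u+\delta u_{ee})\ge0 .
\]
A $C^2$ function with this property is a viscosity subsolution, and hence a weak subsolution \cite{JLM}. Since $u$ and $\nabla u$ vanish at infinity, Lemma~\ref{lem:per} gives $\calE[\phi]\ge0$ for $\phi=\eps u(\cdot,0)$, where we take $\eps=|\delta|m/4$.

For $|y|\le2$, we have $e^{\eps y}\le\cosh2\eps+\frac y2\sinh2\eps$. Every nonempty product of distinct factors $h(\lambda^jx_1,0)$ has mean zero, because $h(\cdot,0)$ contains only the frequencies $\pm1,\pm2$. As for a Riesz product, it follows that
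\[
\overline{e^\phi}\le e^{-\eps|\delta|mJ}(\cosh2\eps)^J\le e^{-J\delta^2m^2/8}.
\]
Since $\Lip\phi\le C\lambda^J$, letting $J\to\infty$ gives $\kappa\ge m^2\delta^2/(8\log\lambda)$.
\end{proof}

Combining the three theorems, we obtain the following statements about the losses used in practice.

\begin{corollary}\label{cor:main}
Let $d\ge2$ and $p\ne2$.
\begin{itemize}
\item[(1)] The conclusion of Theorem~\ref{thm:fail} holds for the $L^q(\pa\Omega)$ penalty, for every $q<\infty$. In particular, for all data $f$ and $g$, the standard PINN loss tends to zero along a uniformly bounded sequence of networks that converges to $u^*+1$.
\item[(2)] The estimate of Theorem~\ref{thm:stable} holds for the $W^{s,p}(\pa\Omega)$ penalty with $s=\frac12(1-\frac1p)$. It also holds for the $H^{1/2}(\pa\Omega)$ penalty if $(p-2)^3<p^2$, which includes $1<p\le4.8$.
\end{itemize}
\end{corollary}

\begin{proof}
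Part (1) follows from $\kappa>0$. The right side of \eqref{eq:upper} is always less than $(p-1)/2$, and it is less than $1$ exactly when $(p-2)^3<p^2$. This gives (2).
\end{proof}

\begin{remark}
Part (1) also holds on convex polytopes, such as the square used in the experiments of \cite{CKK}. Two changes are needed. First, add to $E_r$ in Proposition~\ref{prop:set} the $\tau$-neighborhood in $\pa\Omega$ of the faces of dimension $d-2$. Its surface measure is $O(\tau)$. If $y$ is within $\tau/2$ of these faces, the bound above $y$ follows directly from \eqref{eq:bdry} when $r_0$ is small. At all other points the chart is flat, and the proof is unchanged. Second, in Step 1 of Proposition~\ref{prop:dense}, mollify the source and then dilate the solution about an interior point. This gives convergence in $C(\overline\Omega)\cap W^{1,p}(\Omega)$, which is enough for $s=0$.
\end{remark}

\section{Conclusion}\label{sec:concl}

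We have determined, apart from the borderline case, which fractional Sobolev boundary losses certify bounded approximations of the $p$-Laplace equation on $C^2$ domains. The answer depends only on the sign of $sq-\kappa(p,d)$. It is the same for the strong and the dual residual, and it does not depend on the domain or the data. For $p\neq2$, positive smoothness in the boundary norm, as advocated in \cite{CKK}, is necessary within this scale, although much less than the trace norm is sufficient.

Several questions are not settled here. We do not treat the case $sq=\kappa$, and we have no closed formula for $\kappa$ when $p\ne2$. The rate $\gamma$ in Theorem~\ref{thm:stable} comes from a compactness argument and is not explicit. It would also be useful to find the threshold for networks without a sup-norm bound, and to know whether gradient-based training avoids the sequences of Theorem~\ref{thm:fail}.

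\end{document}
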